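# A SHORT PROOF OF THE OPTIMAL BANDWIDTH THEOREM FOR A PARZEN–ROSENBLATT TYPE DENSITY ESTIMATOR FOR CIRCULAR DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the Parzen–Rosenblatt type estimator of a non-uniform circular density with a square integrable second derivative. Let the kernel be a symmetric, square integrable probability density with finite variance, continuous and positive at zero. Tenreiro (2023) showed that the exact optimal bandwidth exists for large $n$ and is equivalent to the asymptotic optimal one, with relative error $O(n^{-2/5})$ if the density is three times continuously differentiable and the kernel has bounded support. We give a short, self-contained proof. Existence follows from lower semicontinuity, and one comparison inequality gives both the equivalence and the rate. For the rate, a square integrable third derivative suffices. The same inequality covers light-tailed kernels such as the Gaussian one and leads to the constant in the relative error.

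**Keywords:** circular data; kernel density estimation; optimal bandwidth; Fourier series.

**AMS Subject Classification (2020):** 62G07, 62H11.

## 1. Introduction

Let $X_1,\ldots,X_n\in[0,2\pi[$ be independent angles with common density $f$, and let $K$ be a kernel, meaning an integrable real function on $\mathbb R$ with positive integral. For $h>0$, write $K_h$ for the $2\pi$-periodic function equal to $K(\theta/h)/h$ on $[-\pi,\pi[$. The Parzen–Rosenblatt type estimator of Tenreiro (2022) is

$$\hat f_n(\theta;h)=\frac{d_h}{n}\sum_{j=1}^nK_h(\theta-X_j),\qquad d_h^{-1}=\int_{-\pi/h}^{\pi/h}K(u)\,du, \tag{1}$$

provided the last integral is not zero. Multiplying $K$ by a positive constant does not change (1), so we assume throughout that $\int_{\mathbb R}K=1$. We write $\mu_r=\int_{\mathbb R}u^rK(u)\,du$, and $\|\cdot\|$ for the norm of $L_2([0,2\pi[)$.

An exact optimal bandwidth $h_{\rm MISE}$ is any minimiser over $]0,+\infty[$ of the mean integrated squared error $\mathrm{MISE}(f;h,n)=\mathrm E\|\hat f_n(\cdot;h)-f\|^2$. Plug-in selectors aim instead at the minimiser of

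$$\mathrm{AMISE}(f;h,n)=\frac1{nh}\int_{\mathbb R}K^2+\frac{h^4}4\mu_2^2\|f''\|^2,$$

which is

$$h_{\rm AMISE}=\left(\frac{\int_{\mathbb R}K^2}{n\mu_2^2\|f''\|^2}\right)^{1/5}. \tag{2}$$

Under conditions recalled in Sections 3 and 4, Tenreiro (2023, Theorems 4 and 8) proved that $h_{\rm MISE}$ exists for large $n$, that $h_{\rm AMISE}/h_{\rm MISE}\to1$, and that the relative error is $O(n^{-2/5})$. For linear data, see Chacón et al. (2007) on existence and Hall and Marron (1991) on the rate.

Tenreiro's proof is the only earlier one we know of for (1). It starts from a convolution formula for the MISE, studies three auxiliary functions at $0$ and $+\infty$, and expands the bias by Taylor's formula for $f$. It refers to Chacón et al. (2007) for the preliminary step $nh_{\rm MISE}\to+\infty$, and to Chacón (2004) for the details of the equivalence. The rate takes a further argument, based on asymptotic expansions of the first and second derivatives of the MISE.

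The proof given here rests on two observations. First, the MISE is a series of nonnegative continuous functions on the compact interval $[0,+\infty]$. It therefore attains its minimum there, and for $K\ge0$ a single term of the series forces the minimiser to tend to zero. Second, the AMISE grows at least quadratically away from $h_{\rm AMISE}$. Comparing values at the two bandwidths then bounds their squared relative distance by a multiple of one increment of $\mathrm{AMISE}-\mathrm{MISE}$. A crude estimate of this increment gives the equivalence, and a Lipschitz estimate gives the rate. We need neither a preliminary lower bound on $h_{\rm MISE}$ nor expansions of derivatives of the MISE.

The tools are familiar. The Fourier form of the MISE goes back to Watson and Leadbetter (1963), and its circular version is stated in Tsuruta (2026, Theorem 1). Comparing the MISE with its limits at $0$ and $+\infty$ is the strategy of Chacón et al. (2007) and of Tenreiro (2023), who also uses a nonzero Fourier coefficient to show that the bias cannot vanish. Combining quadratic growth with a Lipschitz perturbation is a standard device in optimisation (see Bonnans and Shapiro, 2000, Chapter 4). No result of these works is assumed below.

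Section 2 gives the expansions we need. Section 3 treats existence, and Section 4 contains the main theorem and its extension to unbounded supports. Section 5 concludes, and the proofs are collected in Section 6.

## 2. Exact and asymptotic forms of the MISE

As in Tenreiro (2023), $f$ is identified with its periodic extension, and smoothness refers to this extension. We write $f\in W_r$ if $f^{(r-1)}$ is absolutely continuous and $\|f^{(r)}\|<\infty$. Sums over $k$ run through $\mathbb Z$. Put $w_k=|\mathrm Ee^{ikX_1}|^2\in[0,1]$ and

$$\lambda_k(h)=d_h\int_{-\pi/h}^{\pi/h}K(u)e^{ikhu}du=\frac{\int_{-\pi}^{\pi}K(\theta/h)e^{ik\theta}d\theta}{\int_{-\pi}^{\pi}K(\theta/h)\,d\theta}. \tag{3}$$

By Parseval's identity, $\sum_kw_k=2\pi\|f\|^2$, and $\sum_kk^{2r}w_k=2\pi\|f^{(r)}\|^2$ for $f\in W_r$. The density is non-uniform exactly when $w_k>0$ for some $k\ne0$.

It is convenient to multiply both error criteria by $2\pi$:

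$$M_n(h)=2\pi\,\mathrm{MISE}(f;h,n),\qquad A_n(h)=2\pi\,\mathrm{AMISE}(f;h,n)=\frac{\alpha}{nh}+\frac{\beta h^4}4,$$

where $\alpha=2\pi\int_{\mathbb R}K^2$ and $\beta=\mu_2^2\sum_kk^4w_k$. The following facts are known in substance (cf. Tenreiro, 2023, Theorems 1 and 2).

**Theorem 1.** *Let $f\in L_2([0,2\pi[)$ and let $K\in L_2(\mathbb R)$ be a kernel. Whenever $d_h$ is defined, $M_n(h)=B(h)+V(h)/n$, where*

$$B(h)=\sum_kw_k|1-\lambda_k(h)|^2,\qquad V(h)=\sum_k(1-w_k)|\lambda_k(h)|^2. \tag{4}$$

*As $h\to0$, we have $B(h)\to0$ and $hV(h)\to\alpha$. If in addition $f\in W_2$ and $K$ is nonnegative and symmetric with $\mu_2<\infty$, then $B(h)/h^4\to\beta/4$.*

## 3. Existence of an optimal bandwidth

Kernels may take negative values in this section. We use the assumptions of Tenreiro (2023):

(K.1) $\int_{-T}^TK(u)\,du\ne0$ for every $T>0$;

(K.2) $K$ is continuous and positive at zero.

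For nonnegative kernels, (K.2) implies (K.1). The next statement contains Theorems 4, 6 and 7 of that paper.

**Theorem 2.** *Let $f\in L_2([0,2\pi[)$ be non-uniform and let $K\in L_2(\mathbb R)$ be a kernel satisfying (K.1) and (K.2). Then $h_{\rm MISE}$ exists for all large $n$. Every choice of minimisers satisfies $nh_{\rm MISE}\to+\infty$ and, if $K\ge0$, also $h_{\rm MISE}\to0$.*

For completeness we include the criterion of Tenreiro (2023, Theorem 5) for existence at every sample size. Its proof is the original one in Fourier form, and it is not used later. It requires one more assumption:

(K.3) for some $p>0$, the functions $\theta\mapsto h^p\{K(\theta/h)-K(0)\}$ are uniformly bounded on $[-\pi,\pi[$ for large $h$ and converge pointwise to a function $\ell_K$ as $h\to+\infty$.

**Theorem 3.** *Let $f\in L_2([0,2\pi[)$, let $K\in L_2(\mathbb R)$ be a kernel satisfying (K.1)–(K.3), and put $G(\theta)=\int_0^{2\pi}f(x)f(x+\theta)\,dx$. If*

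$$J:=\int_{-\pi}^\pi\ell_K(\theta)\Big(G(\theta)-\frac1{2\pi}\Big)d\theta>0,$$

*then $h_{\rm MISE}$ exists for every $n\ge1$.*

## 4. Asymptotic behaviour of the optimal bandwidth

We now state the main theorem. It is Theorem 8 of Tenreiro (2023), with three continuous derivatives weakened to $f\in W_3$.

**Theorem 4.** *Let $f\in W_2$ be non-uniform, and let $K\in L_2(\mathbb R)$ be a nonnegative symmetric kernel satisfying (K.2) and $\mu_2<\infty$. Then $h_{\rm MISE}$ exists for all large $n$ and, for every choice of minimisers,*

$$\frac{h_{\rm AMISE}}{h_{\rm MISE}}\to1.$$

*In particular, $n^{1/5}h_{\rm MISE}$ has a finite positive limit. If moreover $f\in W_3$ and $K$ has bounded support, then*

$$\frac{h_{\rm AMISE}}{h_{\rm MISE}}-1=O\big(n^{-2/5}\big).$$

Tenreiro (2023) remarks that the rate also holds for the Gaussian kernel, but omits the derivation, describing it as considerably more complicated. In our argument only the size of the truncation error in (1) matters, and not its derivatives, so a tail estimate is enough.

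**Theorem 5.** *Let $f\in W_3$ be non-uniform, and let $K\in L_2(\mathbb R)$ be a nonnegative symmetric kernel satisfying (K.2), $\mu_6<\infty$ and $\int_{\mathbb R}u^4K(u)^2du<\infty$. Then, for every choice of minimisers,*

$$\frac{h_{\rm AMISE}}{h_{\rm MISE}}-1=-\frac{\mu_4\|f'''\|^2}{20\,\mu_2\|f''\|^2}\,h_{\rm AMISE}^2+o\big(n^{-2/5}\big).$$

The two moment conditions hold for the Gaussian kernel and for every square integrable kernel with bounded support. The constant is not zero, so the order $n^{-2/5}$ is exact. It agrees with the constant for linear data in Hall et al. (1991).

## 5. Conclusions

Under the assumptions of Theorem 4, the existence of the exact optimal bandwidth, its equivalence to $h_{\rm AMISE}$ and the order of the relative error follow from the series (4) and inequality (7) below. Under those of Theorem 5, the same argument shows that $h_{\rm AMISE}$ is eventually smaller than every exact optimal bandwidth, and identifies the leading term of the difference.

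## 6. Proofs

The main theorem depends only on Theorems 1 and 2. We write $h_n=h_{\rm MISE}$ and $a_n=h_{\rm AMISE}$. The letter $C$ denotes constants depending only on $f$ and $K$.

**Proof of Theorem 1:** The $k$th Fourier coefficient of the estimator is

$$\int_0^{2\pi}\hat f_n(\theta;h)e^{ik\theta}d\theta=\lambda_k(h)\cdot\frac1n\sum_{j=1}^ne^{ikX_j}.$$

The average on the right is unbiased for the $k$th coefficient of $f$ and has variance $(1-w_k)/n$. Parseval's identity gives (4). Applied to $d_hK_h$, it also gives

$$\sum_k|\lambda_k(h)|^2=\frac{2\pi d_h^2}{h}\int_{-\pi/h}^{\pi/h}K(u)^2du. \tag{5}$$

As $h\to0$, we have $d_h\to1$ and $\lambda_k(h)\to1$, with $|\lambda_k(h)|\le|d_h|\int_{\mathbb R}|K|$. Since $\sum_kw_k<\infty$, it follows that $B(h)\to0$ and that $\sum_kw_k|\lambda_k(h)|^2$ stays bounded. By (5), $hV(h)\to\alpha$.

Under the additional assumptions,

$$0\le\frac{1-\lambda_k(h)}{h^2}=d_h\int_{-\pi/h}^{\pi/h}\frac{1-\cos(khu)}{h^2}K(u)\,du\le d_h\frac{\mu_2k^2}2. \tag{6}$$

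By dominated convergence the quotient tends to $\mu_2k^2/2$. As $\sum_kk^4w_k<\infty$, dominated convergence in (4) yields $B(h)/h^4\to\beta/4$. ■

**Proof of Theorem 2:** By (K.1) and the first expression in (3), each $\lambda_k$ is continuous on $[0,+\infty[$, with $\lambda_k(0)=1$. By (K.2), $K(\theta/h)\to K(0)>0$ uniformly on $[-\pi,\pi]$ as $h\to+\infty$. The second expression in (3) thus extends $\lambda_k$ continuously to $+\infty$, with $\lambda_k(+\infty)=0$ for $k\ne0$, while $\lambda_0\equiv1$.

Now (4) defines $M_n$ on $[0,+\infty]$ as a sum of nonnegative continuous functions. Hence $M_n$ is lower semicontinuous and attains its minimum. We have

$$M_n(0)=\frac1n\sum_k(1-w_k)=+\infty,\qquad M_n(+\infty)=\sum_{k\ne0}w_k>0,$$

whereas $M_n(n^{-1/2})\to0$ by Theorem 1. So for large $n$ the minimum is attained in $]0,+\infty[$, and $M_n(h_n)\to0$.

Suppose that $K\ge0$, and fix $k\ne0$ with $w_k>0$. Since $w_k|1-\lambda_k(h_n)|^2\le M_n(h_n)$, every limit point $h\in[0,+\infty]$ of $(h_n)$ satisfies $\lambda_k(h)=1$. For $0<h\le+\infty$, however, $\operatorname{Re}\lambda_k(h)$ is the mean of $\cos k\theta$ under a probability density, and is therefore less than $1$. Thus $h_n\to0$.

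The remaining assertion is not needed later. Choose $\delta>0$ with $hV(h)\ge\alpha/2$ on $]0,\delta]$. Then $(nh_n)^{-1}\le\max\{(n\delta)^{-1},\,2M_n(h_n)/\alpha\}\to0$. ■

**Proof of Theorem 3:** By the preceding proof, it suffices to find $h$ with $M_n(h)<M_n(+\infty)$. For $k\ne0$, we may subtract $K(0)$ from $K(\theta/h)$ in the last numerator of (3). The convergence in (K.3) also holds in $L_2$. Hence $(h^p\lambda_k(h))_{k\ne0}$ converges in $\ell_2$, as $h\to+\infty$, to the corresponding Fourier coefficients of $\ell_K/(2\pi K(0))$. The coefficients of $G$ are the $w_k$, so (4) and Parseval's identity give

$$h^p\{M_n(h)-M_n(+\infty)\}=-2h^p\sum_{k\ne0}w_k\operatorname{Re}\lambda_k(h)+O(h^{-p})\longrightarrow-\frac{2J}{K(0)}<0.\qquad\blacksquare$$

**Proof of Theorem 4:** By Theorem 2, $h_n$ exists for large $n$ and tends to zero. Put $t_n=h_n/a_n$ and $R_n=A_n-M_n$. We have $\beta>0$ and, by (2), $\alpha/n=\beta a_n^5$. Thus $A_n(ta_n)=\beta a_n^4\,q(t)$ with $q(t)=t^{-1}+t^4/4$. Since $q'(1)=0$ and $q''(t)=2t^{-3}+3t^2\ge2$, we have $q(t)-q(1)\ge(t-1)^2$ for all $t>0$. Together with $M_n(h_n)\le M_n(a_n)$, this gives

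$$\beta a_n^4(t_n-1)^2\le A_n(h_n)-A_n(a_n)\le R_n(h_n)-R_n(a_n). \tag{7}$$

*Equivalence.* By Theorem 1, $V(h)\sim\alpha/h$ and $B(h)\sim\beta h^4/4$ as $h\to0$. Neither function depends on $n$, so $R_n(h)=o(M_n(h))$ as $h\to0$, uniformly in $n$. Moreover,

$$M_n(h_n)\le M_n(a_n)\sim A_n(a_n)=\tfrac54\beta a_n^4.$$

The right-hand side of (7) is therefore $o(a_n^4)$, and $t_n\to1$.

*Rate.* Let $f\in W_3$ and let $K$ have bounded support. Define

$$\varphi(s)=\int_{\mathbb R}K(u)\cos(su)\,du,\qquad\rho(s)=\tfrac14\mu_2^2s^4-(1-\varphi(s))^2,$$

$$S_n(h)=\sum_kw_k\big\{\rho(kh)+n^{-1}\varphi(kh)^2\big\}.$$

Once $[-\pi/h,\pi/h]$ contains the support of $K$, we have $\lambda_k(h)=\varphi(kh)$ and the sum (5) equals $\alpha/h$. By (4), $R_n(h)=S_n(h)$ for such $h$.

As $\mu_4<\infty$, the functions $\varphi$ and $\varphi'$ are bounded, and near zero

$$1-\varphi(s)=\tfrac12\mu_2s^2+O(s^4),\qquad\varphi'(s)=-\mu_2s+O(|s|^3).$$

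The cubic terms in $\rho'(s)=\mu_2^2s^3+2(1-\varphi(s))\varphi'(s)$ cancel, so $|\rho'(s)|\le C|s|^5$ and $|(\varphi^2)'(s)|\le C$ on all of $\mathbb R$. For $h\in[a_n/2,2a_n]$, the mean value theorem applied to each term gives

$$S_n(h)-S_n(a_n)=(h-a_n)\sum_kkw_k\big\{\rho'(k\xi_k)+n^{-1}(\varphi^2)'(k\xi_k)\big\}, \tag{8}$$

with each $\xi_k$ between $a_n$ and $h$. Since $n^{-1}=\beta a_n^5/\alpha$, the $k$th summand is at most $Ca_n^5k^6w_k$ in absolute value, and $\sum_kk^6w_k<\infty$. Hence, for large $n$,

$$|S_n(h_n)-S_n(a_n)|\le Ca_n^6|t_n-1|. \tag{9}$$

Inserting (9) in (7) gives $|t_n-1|\le Ca_n^2$, and so $t_n^{-1}-1=O(n^{-2/5})$. ■

**Proof of Theorem 5:** We keep the previous notation. Bounded support was used only to obtain $\mu_4<\infty$ and $R_n=S_n$. Thus $t_n\to1$ and (7)–(9) remain valid, and we must estimate

$$\begin{aligned}S_n(h)-R_n(h)={}&\sum_kw_k\big\{(1-\lambda_k(h))^2-(1-\varphi(kh))^2\big\}\\&+\frac1n\sum_kw_k\big\{\varphi(kh)^2-\lambda_k(h)^2\big\}+\frac1n\Big\{\sum_k\lambda_k(h)^2-\frac\alpha h\Big\}.\end{aligned}$$

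As $h\to0$, the moment conditions give

$$\tau:=\int_{|u|>\pi/h}K(u)\,du=o(h^6),\qquad\int_{|u|>\pi/h}K(u)^2du=o(h^4).$$

We have $d_h=(1-\tau)^{-1}$, $|\lambda_k(h)|\le1$ and $|\varphi(kh)-(1-\tau)\lambda_k(h)|\le\tau$. Hence $|\varphi(kh)-\lambda_k(h)|\le2\tau$ for all $k$. By (6) and $0\le1-\varphi(s)\le\mu_2s^2/2$, the first of the three terms is $O(\tau h^2)=o(h^8)$. The second is $O(\tau/n)$, and by (5) the third is $o(h^3/n)$. Consequently,

$$R_n(h)=S_n(h)+o(a_n^8)\quad\text{uniformly for }h\in[a_n/2,2a_n]. \tag{10}$$

Put $z_n=(t_n-1)/a_n^2$. From (7), (9) and (10) we get $\beta z_n^2\le C|z_n|+o(1)$. So $(z_n)$ is bounded, which is the rate $O(n^{-2/5})$.

To find the constant, take one more term in the expansions at zero:

$$1-\varphi(s)=\tfrac12\mu_2s^2-\tfrac1{24}\mu_4s^4+o(s^4),\qquad\varphi'(s)=-\mu_2s+\tfrac16\mu_4s^3+o(|s|^3).$$

They show that $\rho'(s)/s^5\to\mu_2\mu_4/4$ and $(\varphi^2)'(s)\to0$ as $s\to0$. Let $(y_n)$ be any bounded sequence, and take $h=a_n(1+y_na_n^2)$ in (8). By dominated convergence, the sum there, divided by $a_n^5$, tends to $\gamma=\frac14\mu_2\mu_4\sum_kk^6w_k$. Using (10) and $q''(1)=5$, we obtain

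$$M_n\big(a_n(1+y_na_n^2)\big)-M_n(a_n)=a_n^8\big\{\tfrac52\beta y_n^2-\gamma y_n+o(1)\big\}.$$

Apply this with $y_n=z_n$ and with the constant sequence $z=\gamma/(5\beta)$. The minimality of $h_n$ gives $\frac52\beta(z_n-z)^2\le o(1)$, so

$$z_n\to z=\frac{\mu_4\|f'''\|^2}{20\,\mu_2\|f''\|^2}.$$

The result follows from $t_n^{-1}-1=-z_na_n^2/t_n$. ■
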